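# Tight Bounds for Approximate CP-Net Aggregation with Few Extra Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well complete Conditional Preference Tables (CPTs) over binary attributes can be aggregated, with respect to swaps, when the aggregate may have only slightly more parents than the inputs. Suppose each input has at most $k$ parents. We first show that the best worst-case approximation ratio attainable with $k$ parents is $2-(1+o(1))/k$, and that the best-parent-set algorithm of Ali, Yang and Zilles meets this bound. Their question whether that algorithm has ratio $4/3$ has a negative answer already for $k=2$. Our main result concerns aggregates with $(1+\varepsilon)k$ parents. For $0<\varepsilon\le 1$ and $k$ sufficiently large in terms of $\varepsilon$, the best worst-case ratio is $2-\Theta(\varepsilon^{4/3})$. The lower bound is an explicit family of instances and needs no complexity assumption. The upper bound is attained by a deterministic polynomial-time algorithm.

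## Introduction

Preference aggregation asks for one preference model that agrees as far as possible with several given ones. Over combinatorial domains, the models must also be compact. A Conditional Preference Network (CP-net; Boutilier et al. 2004) achieves compactness by letting the preference over each attribute depend on only a few others, called its *parents*. The preference is stored in a Conditional Preference Table (CPT), whose size doubles with every additional binary parent.

We study the problem of aggregating CPTs so as to minimize the total number of disagreements on *swaps*, i.e., on pairs of outcomes that differ in one attribute. Optimal solutions can be exponentially large (Ali et al. 2021). Ali, Yang and Zilles (2024) therefore considered two algorithms that never use more parents than the inputs do. The *trivial algorithm* returns the best input CPT. It is a 2-approximation, and they exhibit inputs with $k$ parents on which its ratio is $2-2^{1-k}$. Their *best-parent-set algorithm* (BPS) computes an optimal CPT for each input parent set and returns the best of these. They asked whether BPS always has ratio at most $4/3$.

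Our first result determines how much can be achieved without additional parents. On inputs with at most $k$ parents, the worst-case ratio of BPS is $2-(1+o(1))/k$. No method that outputs at most $k$ parents can improve on this, except in the $o(1)$ term. Thus BPS is not a $4/3$-approximation, but its distance from 2 is exponentially larger than that of the trivial algorithm.

We then ask what is gained by allowing $(1+\varepsilon)k$ parents. The examples behind the first result suggest a gain proportional to $\varepsilon$. The true gain is smaller. For large $k$, we construct instances on which every CPT with at most $(1+\varepsilon)k$ parents has ratio at least $2-O(\varepsilon^{4/3})$. The same bound follows for every algorithm whose output size is at most the input size to the power $1+\varepsilon$, whatever its running time. Finally, we give a polynomial-time algorithm that obeys both limits and has ratio $2-\Omega(\varepsilon^{4/3})$. The exponent $4/3$ is therefore exact.

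## Related Work

The swap objective is due to Ali et al. (2021), and the closest work to ours is that of Ali, Yang and Zilles (2024). Their lower bounds on the ratio, like those of Endriss and Grandi (2014) for binary aggregation, apply to rules that return one of the inputs. Ours apply to all CPTs with a given number of parents. Work on mCP-nets (Rossi, Venable and Walsh 2004; Lukasiewicz and Malizia 2019) keeps all input nets, so that the size of an aggregate is not at issue.

For binary issues, Meir, Sandomirskiy and Tennenholtz (2021) showed that the majority of $c$ random voters has expected ratio $1+O(1/\sqrt c)$, and about $1.316$ for $c=3$. The majority of $c$ CPTs has at most $ck$ parents, so their result yields good approximations once the number of parents may be tripled. It does not address the range studied here, in which there need not be room for even two input parent sets.

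In the language of Boolean functions, we approximate a majority of juntas by a slightly larger junta. General junta theorems, such as that of Friedgut (1998), give far larger bounds on the number of variables. Our upper bounds use basic Fourier analysis (O'Donnell 2014), a Calderón–Zygmund stopping rule, martingale square functions, and the Efron–Stein inequality. Our main lower bound uses the theorem of Park and Pham (2024) and the spread approximation technique of Kupavskii and Zakharov (2024), which builds on Alweiss et al. (2021). Hiding a value in a modular sum of bits is an idea from extractors for bit-fixing sources (Kamp and Zuckerman 2007).

## Preliminaries

Let $V_1,\dots,V_n$ be binary attributes, $n\ge2$, and let $\mathcal V=\{V_1,\dots,V_{n-1}\}$. A CPT $N$ for $V_n$ has a parent set $Pa(N)\subseteq\mathcal V$. For each assignment to its parents, it lists one of the two orders on the values of $V_n$. It thus has $2^{|Pa(N)|}$ rules. We identify a swap over $V_n$ with its assignment $x\in\{0,1\}^{n-1}$ to $\mathcal V$, and write $N(x)\in\{0,1\}$ for the *vote* of $N$ on $x$.

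### Problem Formulation

A problem instance is a tuple $T=(N_1,\dots,N_t)$ of CPTs for $V_n$. We write $P_s=Pa(N_s)$ and $[t]=\{1,\dots,t\}$. The *indegree* of $T$ is $\max_s|P_s|$, and its size is $\|T\|=\sum_s2^{|P_s|}$. The objective function is
$$f_T(N)=|\{(s,x): N(x)\ne N_s(x)\}|.$$
Let $\mathrm{opt}(T)$ be its minimum over *all* CPTs. We call $N$ a $\rho$-approximation if $f_T(N)\le\rho\cdot\mathrm{opt}(T)$.

For any $P\subseteq\mathcal V$, a best CPT with parents in $P$ can be computed and evaluated in time polynomial in $2^{|P|}$ and the input size (Ali, Yang and Zilles 2024, Algorithm 2). BPS, their Algorithm 1, applies this procedure to $P_1,\dots,P_t$.

### Distance from the Majority

Unless stated otherwise, $x$ and $s$ are uniformly random. Let $g(x)$ be the majority vote on $x$, with ties broken arbitrarily. Define
$$D_s=\{x:N_s(x)\ne g(x)\},\qquad p(x)=\Pr_s[x\in D_s],\qquad \omega=\mathbb E[p],\qquad \sigma=\mathbb E[p^2].$$
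Then $p\le1/2$, and every CPT $N$ satisfies
$$\frac{f_T(N)}{t\,2^{n-1}}=\omega+\mathrm{exc}(N),\qquad\text{where}\quad \mathrm{exc}(N)=\mathbb E\big[(1-2p)\mathbf 1_{N\ne g}\big]. \tag{1}$$
In particular, $g$ is optimal and $\omega$ is the normalized optimum. Let $\mathrm{dist}(P)$ be the minimum of $\Pr[N\ne g]$ over CPTs $N$ with parents in $P$. The next three lemmas are shared by both of our upper bounds.

**Lemma 1.** *Suppose $\mathrm{dist}(P)\le2\Lambda\sigma$, where $\Lambda>0$. If $N$ is at least as good as every input CPT and every CPT with parents in $P$, then $N$ is a $\big(2-\frac1{\Lambda+1}\big)$-approximation.*

*Proof.* Let $X=\mathrm{exc}(N)$. By (1), $X\le\mathrm{dist}(P)\le2\Lambda\sigma$. Averaging over the inputs gives
$$X\le\mathbb E_s[\mathrm{exc}(N_s)]=\omega-2\sigma\le\omega-X/\Lambda .$$
Hence $X\le\omega\Lambda/(\Lambda+1)$. ∎

**Lemma 2.** *For all $P,P'\subseteq\mathcal V$, we have $\mathrm{dist}(P\cap P')\le2\,\mathrm{dist}(P)+\mathrm{dist}(P')$.*

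*Proof.* Let $N$ and $N'$ attain $\mathrm{dist}(P)$ and $\mathrm{dist}(P')$. Then $\Pr[N\ne N']\le\mathrm{dist}(P)+\mathrm{dist}(P')$. Since $N$ ignores the attributes outside $P$, these can be fixed to constants in $N'$ without increasing $\Pr[N\ne N']$. The resulting CPT has parents in $P\cap P'$, and the triangle inequality gives the claim. ∎

For $0<\eta<1$, let $H_\eta=\{V\in\mathcal V:\Pr_s[V\notin P_s]<\eta\}$.

**Lemma 3.** *If $T$ has indegree at most $k$, then $|H_\eta|\le k/(1-\eta)$ and $\mathrm{dist}(H_\eta)\le8\sigma/\eta^2$.*

*Proof.* The first claim follows from $(1-\eta)|H_\eta|\le\mathbb E_s|P_s|\le k$.

Consider a subcube $Q$ that fixes at least the attributes of $H_\eta$. Let $b$ be the mean of $g$ on $Q$, and let $\hat g(S)$ be its Fourier coefficients on $Q$. By Parseval's identity,
$$\Pr_Q[D_s]=\mathbb E_Q(N_s-g)^2\ge\sum_{S\not\subseteq P_s}\hat g(S)^2 .$$
Each nonempty set $S$ of free attributes satisfies $\Pr_s[S\not\subseteq P_s]\ge\eta$. Hence $\mathbb E_Q[p]\ge\eta b(1-b)$, and so
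$$\mathbb E_Q[p^2]\ge\eta^2b^2(1-b)^2. \tag{2}$$

For each assignment to $H_\eta$, mark the points of its subcube at which $g$ takes the less frequent value there. The marked points have total measure $\mathrm{dist}(H_\eta)$. While some subcube has a marked fraction strictly between $0$ and $1/4$, split it along a free attribute.

A split at most doubles the marked fraction. So in the final partition, each marked fraction $b$ is $0$ or lies in $[1/4,1/2]$. On this interval $b(1-b)^2\ge1/8$. As (2) is symmetric in $b$ and $1-b$, every part satisfies $\mathbb E_Q[p^2]\ge\eta^2b/8$. Summing over the parts, weighted by their measures, proves the second claim. ∎

## Approximate Solutions Without Extra Parents

We begin with a lower bound based on the address function. It applies to every aggregation method that preserves the indegree.

**Theorem 4.** *Let $k\ge2$ and $m=k+1-\lceil\log_2k\rceil$. There is an instance $T$ with $2m$ inputs, $k+1$ potential parents and indegree $k$, such that $\mathrm{opt}(T)>0$ and every CPT $N$ with at most $k$ parents satisfies $f_T(N)\ge(2-1/m)\,\mathrm{opt}(T)$.*

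*Proof.* Use $a=\lceil\log_2k\rceil$ address attributes $z$ and $m$ data attributes $y_1,\dots,y_m$. Since $2\le m\le2^a$, we can fix distinct addresses $z^1,\dots,z^m$. Let $g(z,y)=y_j$ if $z=z^j$, and let $g=0$ on all other addresses.

For $j\in[m]$ and $b\in\{0,1\}$, the input $N_{j,b}$ votes $b$ when $z=z^j$ and agrees with $g$ elsewhere. It does not need $y_j$ as a parent. Exactly one input disagrees with $g$ on each swap with address in $\{z^1,\dots,z^m\}$, and none does elsewhere. So $g$ is the majority, $p\le1/(2m)$, and $\omega=2^{-a-1}$.

Flipping any fixed attribute changes $g$ with probability at least $2^{-a}$. For $y_j$, consider the address $z^j$. For an address attribute, consider $z^1$ and its neighbor, whose values differ for half of all $y$.

A CPT with at most $k$ parents ignores some attribute. It therefore differs from $g$ with probability at least $2^{-a-1}=\omega$. By (1), its excess is at least $(1-1/m)\omega$. ∎

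For $k=2$, this is an instance with four inputs on which BPS has ratio at least $3/2$, which answers the question of Ali, Yang and Zilles. Nevertheless, BPS matches Theorem 4 asymptotically.

**Theorem 5.** *Let $k\ge1$. On instances of indegree at most $k$, BPS has approximation ratio at most*
$$2-\frac1{\min\{n,\ k+21k^{2/3}\}}.$$

The proof needs one more lemma. Let $S_V$ be the set of $x$ at which flipping $V$ changes $g$, and let $\mathrm{Inf}_V=\Pr[S_V]$.

**Lemma 6.** *For every $H\subseteq\mathcal V$, there is an $s$ with $\sum_{V\in H\setminus P_s}\mathrm{Inf}_V\le4|H|\sigma$.*

*Proof.* Let $o_s=\mathbb E[p\,\mathbf 1_{D_s}]$, so that $\mathbb E_s[o_s]=\sigma$. If $o_s=0$ for some $s$, then $N_s=g$ and the sum is zero. So assume that all $o_s$ are positive.

If $V\notin P_s$, then $D_s$ contains exactly one point of each pair in $S_V$ that differs only in $V$. By Cauchy–Schwarz,
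$$(\mathrm{Inf}_V/2)^2=\Pr[D_s\cap S_V]^2\le o_s\cdot\mathbb E[\mathbf 1_{D_s\cap S_V}/p],$$
where $0/0=0$. Averaged over all $s$, the last expectation is at most $\mathrm{Inf}_V$. Thus
$$\mathbb E_s\big[\mathbf 1_{V\notin P_s}\,\mathrm{Inf}_V/o_s\big]\le4 .$$
Sum this over $V\in H$, and use $\mathbb E_s[1/o_s]\ge1/\sigma$. ∎

*Proof of Theorem 5.* Given $H$, choose $s$ as in Lemma 6 and put $R=H\setminus P_s$. By the Poincaré inequality, a Boolean function with mean $b$ has total influence at least $4b(1-b)\ge2\min\{b,1-b\}$. Applying this on every subcube with free attributes $R$ gives
$$\mathrm{dist}(\mathcal V\setminus R)\le\tfrac12\sum_{V\in R}\mathrm{Inf}_V\le2|H|\sigma .$$
Since $H\setminus R\subseteq P_s$, Lemma 2 yields $\mathrm{dist}(P_s)\le2\,\mathrm{dist}(H)+2|H|\sigma$.

For $H=\mathcal V$, Lemma 1 now applies with $\Lambda=n-1$. For $H=H_\eta$ with $1/\eta=1+k^{1/3}/2$, Lemma 3 shows that it applies with
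$$\Lambda=\frac8{\eta^2}+\frac k{1-\eta}=k+4k^{2/3}+8k^{1/3}+8\le k+21k^{2/3}-1. \qquad ∎$$

## A Lower Bound for Few Extra Parents

Replacing each $y_j$ in Theorem 4 by the parity of many attributes gives a lower bound of $2-O(\varepsilon)$ against CPTs with $(1+\varepsilon)k$ parents. Our main theorem is stronger.

**Theorem 7.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1]$ and every $k\ge k_0(\varepsilon)$, there is an instance $T$ with indegree at most $k$, at most $C\varepsilon^{-4/3}$ inputs, and $\mathrm{opt}(T)>0$, such that every CPT $N$ with at most $(1+\varepsilon)k$ parents satisfies*
$$f_T(N)\ge(2-C\varepsilon^{4/3})\,\mathrm{opt}(T).$$

**Corollary 8.** *Fix $\varepsilon\in(0,1/2]$. Any algorithm whose output always has $O(\|T\|^{1+\varepsilon})$ rules has approximation ratio at least $2-C(2\varepsilon)^{4/3}$.*

*Proof.* Apply Theorem 7 with $2\varepsilon$ and let $k$ grow. Then $\|T\|=O(2^k)$, so the output has at most $(1+\varepsilon)k+O(1)\le(1+2\varepsilon)k$ parents. ∎

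The construction must meet two competing demands. A typical attribute must be ignored by about an $\varepsilon$-fraction of the inputs. Yet, by the proof of Lemma 1, we need $\sigma/\omega=O(\varepsilon^{4/3})$, so inputs must seldom err on the same swap. We will let almost all inputs that ignore an attribute err on a common *center*, while many other inputs err alone on separate *leaves*.

Let $L$ be a large integer, and set
$$t=L^8,\qquad\eta=L^{-6},\qquad\kappa=L^{-5},\qquad\alpha=c_0L^{-2},$$
where $c_0$ is the constant of the next lemma. Let $\mu_q$ be the distribution on subsets of $[t]$ that includes each element independently with probability $q$. An *up-set* is a family of subsets of $[t]$ that is closed under taking supersets.

**Lemma 9.** *There is a rational constant $c_0>0$ such that the following holds for all large $L$. Let $\mathcal M$ be an up-set with $\mu_\eta(\mathcal M)\ge\eta/2$, and let $\Gamma(B)=\{s\in[t]:B\cup\{s\}\in\mathcal M\}$. For independent $A\sim\mu_\alpha$ and $B\sim\mu_\kappa$, at least one of the following is true:*

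*(a) $\Pr[A\cap\Gamma(B)\ne\emptyset]\ge3\alpha$;*

*(b) some $s\in[t]$ satisfies $\Pr[s\in\Gamma(B)]\ge1-0.99^L$.*

This lemma is purely combinatorial and is proved in the appendix. We now define the instances.

**Definition 10.** Let $\ell$ be a positive multiple of $L^{6t}$. The instance $T^{L,\ell}$ has two kinds of attributes.

- For each $I\subseteq[t]$ there is a *block* of $\ell\mu_\eta(I)$ attributes. Its *residue* $u_I\in\mathbb Z_3$ is the sum of their values modulo 3.
- There are $a$ *address* attributes, where $a$ depends only on $L$. Each pair $(A,B)$ of subsets of $[t]$ with $|B|\le t/4$ is assigned its own addresses. Their number is proportional to the rational weight $\mu_\alpha(A)\mu_\kappa(B)(3/2)^{|A\setminus B|}$.

On unassigned addresses, all inputs vote 0. On an address of $(A,B)$, define in $\mathbb Z_3$
$$y_0=\sum_{I\subseteq B}u_I,\qquad y_s=\sum_{I\subseteq B}u_{I\cup\{s\}}\quad(s\in A\setminus B).$$
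If $s\in B$, then $N_s$ votes 0. If $s\notin B$, then $N_s$ votes 1 iff $y_0=0$ and $y_{s'}\ne0$ for all $s'\in A\setminus(B\cup\{s\})$.

The input $N_s$ never reads a block $I$ with $s\in I$. So the instance has $\ell$ block attributes and indegree at most $a+(1-\eta)\ell$.

Among the swaps with an address of $(A,B)$, the *center* consists of those with $y_0=0$ and $y_s\ne0$ for all $s\in A\setminus B$. For $s\in A\setminus B$, *leaf* $s$ is defined in the same way, except that $y_s=0$. The majority $g$ equals 1 exactly on the centers. Moreover, $p=|B|/t$ on the center, $p=1/t$ on each leaf, and $p=0$ elsewhere.

*Proof of Theorem 7.* By enlarging $C$, we may assume that $\varepsilon$ is small. Put $L=\lfloor(3\varepsilon)^{-1/6}\rfloor$, so that $\eta\ge3\varepsilon$ and $t=\Theta(\varepsilon^{-4/3})$. Take $T=T^{L,\ell}$ for the largest admissible $\ell$ with $a+(1-\eta)\ell\le k$. Let $N$ have at most $(1+\varepsilon)k$ parents.

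*Hidden blocks.* Call a block *hidden* if at least $\sqrt\ell$ of its attributes are not parents of $N$. We have $(1+\varepsilon)k\le(1-2\eta/3)\ell+O_L(1)$, so $N$ ignores at least $2\eta\ell/3-O_L(1)$ block attributes. At most $2^t\sqrt\ell$ of these lie in blocks that are not hidden. Let $\mathcal M$ consist of all supersets of indices of hidden blocks. For large $k$, we obtain $\mu_\eta(\mathcal M)\ge\eta/2$.

*Uniform residues.* The sum of $h$ fair bits modulo 3 is within total variation distance $2^{-h}$ of uniform. We modify the joint distribution of the address, the residues, and the vote of $N$ in two steps. First, replace the hidden residues by fresh uniform values. Second, make the other residues uniform, keeping the conditional distribution of the vote.

Each step changes the distribution by $o(1)$ as $\ell\to\infty$, uniformly in $N$. Hence the normalized objective values of $N$ and $g$ also change by $o(1)$. The new value of $g$ is positive and does not depend on $\ell$, so it suffices to bound the ratio under the new distribution. By averaging, we may assume that $N$ is a deterministic function of the address and the residues that are not hidden.

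*The optimum.* For fixed $(A,B)$, the sums $y_0$ and $y_s$ use disjoint nonempty sets of residues, so they are independent and uniform. By the choice of weights, there is a $\lambda>0$ such that each leaf of $(A,B)$ has probability $\lambda\mu_\alpha(A)\mu_\kappa(B)$, and the center has twice that probability. Thus, with $A\sim\mu_\alpha$ and $B\sim\mu_\kappa$,
$$\omega/\lambda\le\mathbb E\big[2|B|+|A\setminus B|\big]/t=2\kappa+\alpha(1-\kappa)=:\omega_0 .$$
For large $L$ we have $\kappa\le\alpha$, and hence $\alpha\le\omega_0\le3\alpha$.

*The excess on one pair.* Write the contribution of $(A,B)$ to $\mathrm{exc}(N)$ as $\lambda\mu_\alpha(A)\mu_\kappa(B)\,\xi(A,B)$. Then $\xi\ge0$. We set $\xi=0$ when $|B|>t/4$. When $|B|\le t/4$, we claim that
$$B\in\mathcal M\ \Longrightarrow\ \xi\ge2-4|B|/t, \tag{3}$$
$$A\cap\Gamma(B)\ne\emptyset\ \Longrightarrow\ \xi\ge1-2/t. \tag{4}$$

For (3), choose a hidden block $I\subseteq B$. Varying $u_I$ changes only $y_0$. It groups each center point with two points that have $g=0$ and $p=0$. Since $N$ is constant on each such triple, it pays at least $1-2|B|/t$ per center point. The center has weight 2, which gives (3).

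If $B\in\mathcal M$, then (4) follows from (3). Otherwise, there is a hidden block $I\cup\{s\}$ with $I\subseteq B$ and $s\in A\setminus B$. Varying its residue changes only $y_s$. It groups each point of leaf $s$ with two center points. On each such triple, $N$ pays at least $\min\{1-2/t,\ 2-4|B|/t\}=1-2/t$. This proves (4).

*The total excess.* We have $\mathrm{exc}(N)/\lambda=\mathbb E[\xi]$. By Chebyshev's inequality, $\Pr[|B|>t/4]\le64\kappa/t$. In case (a) of Lemma 9, (4) gives
$$\mathbb E[\xi]\ge3\alpha(1-2/t)-64\kappa/t\ge\omega_0-O(L^{-10}).$$

In case (b), fix the corresponding $s$. Whenever $s\in\Gamma(B)$ and $|B|\le t/4$, (3) and (4) give
$$\xi\ge(2-4|B|/t)\,\mathbf 1_{s\in B}+(1-2/t)\,\mathbf 1_{s\in A\setminus B}.$$
The right-hand side never exceeds 2, and $\mathbb E[\,|B|/t\mid s\in B\,]\le\kappa+1/t$. Therefore
$$\mathbb E[\xi]\ge\omega_0-4\kappa(\kappa+1/t)-2\alpha/t-2\big(0.99^L+64\kappa/t\big)=\omega_0-O(L^{-10}).$$

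Since $\omega_0\ge c_0L^{-2}$, both cases yield $\mathrm{exc}(N)/\omega\ge1-O(L^{-8})=1-O(\varepsilon^{4/3})$. By (1), this completes the proof. ∎

## A Matching Approximation Algorithm

The order of magnitude in Theorem 7 is reached by giving BPS some additional parent sets to try.

> **Algorithm 1.** *Input:* an instance $T$ of indegree $k$, and $\varepsilon\in(0,1]$.
>
> 1. Compute $H_{1/2}$, the set of attributes that are parents in more than half of the inputs.
> 2. Take as candidates $P_1,\dots,P_t$ and all subsets of $H_{1/2}$ of size at most $(1+\varepsilon)k$.
> 3. For each candidate $P$, compute a best CPT with parents in $P$.
> 4. Return the best of these CPTs.

**Theorem 11.** *Algorithm 1 runs in polynomial time, with an exponent independent of $\varepsilon$. Its output has at most $(1+\varepsilon)k$ parents, has at most $\|T\|^{1+\varepsilon}$ rules, and is a $(2-\varepsilon^{4/3}/8000)$-approximation.*

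The proof discards every attribute that is ignored by three members of a random committee of inputs. The next lemma shows that the cost of doing so is governed by the *pairs* in the committee. The number of discarded attributes is governed by its *triples*. This is the source of the exponent $4/3$.

**Lemma 12.** *Let $s_1,\dots,s_m\in[t]$, with repetitions allowed. Suppose every attribute of $R\subseteq\mathcal V$ lies outside $P_{s_i}$ for at least three indices $i$. Then*
$$\mathrm{dist}(\mathcal V\setminus R)\le20\,\Phi,\qquad\text{where}\quad\Phi=\sum_{i<j}\Pr[D_{s_i}\cap D_{s_j}].$$

*Proof.* Partition $R$ into sets $R_\tau$, one for each triple $\tau\subseteq[m]$, such that the three inputs indexed by $\tau$ ignore $R_\tau$. Reveal the attributes outside $R$ first, and then the sets $R_\tau$ in a fixed order. Let $d_\tau$ be the change in the conditional expectation of $g$ when $R_\tau$ is revealed. These martingale differences are orthogonal.

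Put $G=\sum_\tau d_\tau^2$ and $v=\mathbb E[G]$. Then $v$ is the expected variance of $g$ given the attributes outside $R$. Since $\min\{b,1-b\}\le2b(1-b)$, we have $\mathrm{dist}(\mathcal V\setminus R)\le2v$. Also, $|d_\tau|\le1$, and every conditional variance of $g$ is at most $1/4$. Hence
$$\mathbb E[G^2]=\sum_\tau\mathbb E[d_\tau^4]+2\sum_\tau\mathbb E\Big[d_\tau^2\sum_{\tau'>\tau}d_{\tau'}^2\Big]\le\tfrac32v. \tag{5}$$

For $J\subseteq[m]$, let $e_J$ be $2g-1$ times the indicator of $\bigcap_{i\in J}D_{s_i}$. Let $h_\tau$ be the majority of the three inputs indexed by $\tau$. It differs from $g$ exactly when at least two of them do, so
$$g-h_\tau=\sum_{J\subset\tau,\,|J|=2}e_J-2e_\tau .$$
The function $h_\tau$ ignores $R_\tau$, while $d_\tau$ averages to zero over $R_\tau$ for every fixing of the other attributes. Thus $\mathbb E[d_\tau^2]=\mathbb E[d_\tau g]=\mathbb E[d_\tau(g-h_\tau)]$. Summing over $\tau$ gives
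$$v=\sum_{|J|=2}\mathbb E\Big[e_J\sum_{\tau\supset J}d_\tau\Big]-2\,\mathbb E\Big[\sum_\tau e_\tau d_\tau\Big].$$

By orthogonality and Cauchy–Schwarz, the first sum is at most
$$\sum_{|J|=2}\big(\mathbb E[e_J^2]\big)^{1/2}\Big(\sum_{\tau\supset J}\mathbb E[d_\tau^2]\Big)^{1/2}\le\sqrt{3v\Phi}.$$
For the second, let $\nu(x)=|\{i:x\in D_{s_i}\}|$, so that $\mathbb E\binom\nu2=\Phi$. Pointwise,
$$\Big|\sum_\tau e_\tau d_\tau\Big|\le\binom\nu3^{1/2}G^{1/2}\le\binom\nu2^{3/4}G^{1/2}.$$
By Hölder's inequality and (5), we conclude that
$$v\le\sqrt{3v\Phi}+2\,\Phi^{3/4}(3v/2)^{1/4}.$$
If $v>10\Phi$, the right-hand side is less than $0.55v+0.40v$, a contradiction. Hence $v\le10\Phi$. ∎

*Proof of Theorem 11.* By Lemma 3, $|H_{1/2}|\le2k$. So there are at most $t+4^k$ candidates, each of size at most $(1+\varepsilon)k\le2k$. Since $2^k\le\|T\|$, the claims on time and size follow.

Let $m=\lceil20\varepsilon^{-2/3}\rceil$. We will find a candidate $P$ with $\mathrm{dist}(P)\le36m^2\sigma$. Lemma 1 then gives the ratio, because $18m^2+1\le8000\,\varepsilon^{-4/3}$.

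Put $H=H_{1/m}\subseteq H_{1/2}$. By Lemma 3, $\mathrm{dist}(H)\le8m^2\sigma$. If $|H|\le(1+\varepsilon)k$, take $P=H$. Otherwise, let $r=|H|-k$, so that $r>\varepsilon k\ge\varepsilon|H|/2$.

For each $s$, fix a set $M_s\subseteq H\setminus P_s$ of size exactly $r$. The numbers $\eta_V=\Pr_s[V\in M_s]$ are at most $1/m$ and sum to $r$. Draw $s_1,\dots,s_m$ independently and uniformly. Let $R$ be the set of attributes that lie in $M_{s_i}$ for at least three $i$, and put $Y=|R|$. By convexity,
$$\mathbb E[Y]\ge\binom m3\Big(1-\frac1m\Big)^{m-3}\sum_{V\in H}\eta_V^3\ge\frac{m^3}{25}\cdot\frac{r^3}{|H|^2}\ge\frac{m^3\varepsilon^2}{100}\,r\ge80r .$$

Let $Y_i$ be the same count with $s_i$ omitted. Then $0\le Y-Y_i\le r$ and $\sum_i(Y-Y_i)\le3Y$. Since $Y_i$ does not depend on $s_i$, the Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Theorem 3.1) gives
$$\mathrm{Var}(Y)\le\sum_i\mathbb E(Y-Y_i)^2\le3r\,\mathbb E[Y].$$
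By Chebyshev's inequality, $\Pr[Y<\mathbb E[Y]/2]\le12/80$.

The quantity $\Phi$ of Lemma 12 has mean $\binom m2\sigma$, so $\Pr[\Phi>m^2\sigma]\le1/2$. Some draw therefore has both $Y\ge r$ and $\Phi\le m^2\sigma$. For this draw, $P=H\setminus R$ has at most $k$ elements and is a candidate. Lemmas 2 and 12 give $\mathrm{dist}(P)\le16m^2\sigma+20m^2\sigma$, as required. ∎

## Conclusions

Among aggregation methods that do not increase the number $k$ of parents, the algorithm of Ali, Yang and Zilles is optimal in the worst case up to lower-order terms, with ratio $2-(1+o(1))/k$. Additional parents help only slowly at first. For large $k$, Theorems 7 and 11 show that reaching ratio $2-\delta$, for small $\delta$, takes $\Theta(\delta^{3/4}k)$ of them.

Our construction needs $k$ to be at least exponential in $\varepsilon^{-4/3}$. It remains open how the two regimes connect when the number of extra parents is positive but small, for instance $\sqrt k$. We have also not determined the constant in front of $\varepsilon^{4/3}$.

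## Appendix: Proof of Lemma 9

Recall that $t=L^8$, $\eta=L^{-6}$ and $\kappa=L^{-5}$. For a family $\mathcal H$ of sets, let $\langle\mathcal H\rangle$ be the family of all their supersets. A family $\mathcal Z$ *covers* $\mathcal H$ if $\mathcal H\subseteq\langle\mathcal Z\rangle$. We use two published results.

**Theorem 13** (Park and Pham 2024). *There is an absolute constant $K$ with the following property. Let $\mathcal H$ be a family of subsets of a finite set, each of size at most $h$, where $h\ge2$. If $\mu_q(\langle\mathcal H\rangle)\le1/2$, then $\mathcal H$ has a cover $\mathcal Z$ with*
$$\sum_{Z\in\mathcal Z}\Big(\frac q{K\log h}\Big)^{|Z|}\le\frac12 .$$

**Theorem 14** (Loomis–Whitney inequality; see Finner 1992). *Let $\mathcal E_1,\dots,\mathcal E_j$ be events determined by $j\ge2$ independent random variables, where $\mathcal E_i$ does not depend on the $i$-th variable. Then $\Pr[\bigcap_i\mathcal E_i]^{j-1}\le\prod_i\Pr[\mathcal E_i]$.*

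We first show that a small up-set has very few members that survive the removal of any one element.

**Lemma 15.** *There is a rational constant $\beta>0$ such that, for all large $L$, every up-set $\mathcal U$ with $\mu_\kappa(\mathcal U)\le\beta L^{-2}$ satisfies*
$$\Pr_{I\sim\mu_\eta}\big[I\setminus\{s\}\in\mathcal U\text{ for all }s\in[t]\big]\le\eta/4 .$$

*Proof.* Assume $\beta\le1$; its value is fixed at the end. Throughout, $I\sim\mu_\eta$.

*Step 1: Reduction to sets of bounded size.* Let $\mathcal S$ consist of the sets $S$ with $|S|\le18$ and $\Pr_{B\sim\mu_{\kappa/2}}[S\cup B\in\mathcal U]\ge1/2$. The union of two independent samples from $\mu_{\kappa/2}$ has rate at most $\kappa$. Hence
$$\mu_{\kappa/2}(\langle\mathcal S\rangle)\le2\mu_\kappa(\mathcal U)\le2\beta L^{-2}. \tag{6}$$

Let $\mathcal F=\mathcal U\setminus\langle\mathcal S\rangle$. We claim that $\mu_\eta(\mathcal F)\le L^{-9}$. Suppose not. Put $q=L^{-11/2}$ and $\pi(S)=\Pr[S\subseteq I,\ I\in\mathcal F]$, and choose $S$ maximizing $\pi(S)/q^{|S|}$. Then
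$$L^{-9}<\pi(\emptyset)\le\pi(S)/q^{|S|}\le(\eta/q)^{|S|}=L^{-|S|/2},$$
so $|S|<18$ and $\pi(S)>0$.

Let $\mathcal H=\{F\setminus S:S\subseteq F\in\mathcal F\}$, and let $\mathcal Z$ be any cover of $\mathcal H$. We may discard the members of $\mathcal Z$ that meet $S$. By maximality,
$$\pi(S)\le\sum_{Z\in\mathcal Z}\pi(S\cup Z)\le\pi(S)\sum_{Z\in\mathcal Z}q^{|Z|}.$$
So every cover has $\sum_Zq^{|Z|}\ge1$. For large $L$ we have $q\le\kappa/(2K\log t)$, and Theorem 13 gives $\mu_{\kappa/2}(\langle\mathcal H\rangle)>1/2$. Thus $S\in\mathcal S$. This is impossible, because $S$ is contained in a member of $\mathcal F$. The claim follows.

Consequently,
$$\Pr\big[I\setminus\{s\}\in\mathcal F\text{ for some }s\big]\le\Big(1+\frac{t\eta}{1-\eta}\Big)\mu_\eta(\mathcal F)\le3L^{-7}. \tag{7}$$

*Step 2: A cheap cover.* Take $J=\lfloor L^2/(4\beta)\rfloor$ copies of $\mathcal S$ on disjoint ground sets. By (6), the up-set generated by their union has $\mu_{\kappa/2}$-measure at most $1/2$. Apply Theorem 13 with $h=18$, and put $K_1=2K\log18$.

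The resulting cover does not contain the empty set, and each of its members that is needed lies within one copy. Choosing the cheapest copy gives a cover $\mathcal Z$ of $\mathcal S$ by nonempty sets, with
$$\sum_{Z\in\mathcal Z}(\kappa/K_1)^{|Z|}\le\frac1{2J}\le4\beta L^{-2}.$$
Since $\eta=\kappa/L$, for $L\ge K_1$ we obtain
$$W_d:=\sum_{Z\in\mathcal Z,\ |Z|\ge d}\eta^{|Z|}\le4\beta K_1^d\,L^{-2-d}. \tag{8}$$

*Step 3: Covering sets with no common element.* Suppose $I\setminus\{s\}\in\langle\mathcal S\rangle$ for all $s$. Then the members of $\mathcal Z$ contained in $I$ form a nonempty family with empty intersection. Take a minimal subfamily $Z_1,\dots,Z_j$ with empty intersection. We have $j\ge2$. By minimality, for each $i$ some element lies in all of these sets except $Z_i$. These elements are distinct, so each $Z_i$ has size at least $j-1$.

The probability that $I$ contains a member of $\mathcal Z$ of size at least 4 is at most $W_4$. If it contains none, then $j\in\{2,3,4\}$ and $|Z_1\cup\dots\cup Z_j|\le12$.

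Fix $j$, and color $[t]$ uniformly at random with $j$ colors, independently of $I$. Every element is missing from some $Z_i$. So, with probability at least $4^{-12}$, each $Z_i$ avoids color $i$. For a fixed coloring, let $\mathcal E_i$ be the event that $I$ contains a member of $\mathcal Z$ that has size at least $j-1$ and avoids color $i$. Then $\Pr[\mathcal E_i]\le W_{j-1}$, and $\mathcal E_i$ does not depend on the part of $I$ with color $i$. By Theorem 14, $\Pr[\bigcap_i\mathcal E_i]\le W_{j-1}^{j/(j-1)}$.

Together with (7) and (8), this bounds the probability in the lemma by
$$3L^{-7}+W_4+4^{12}\big(W_1^2+W_2^{3/2}+W_3^{4/3}\big)\le3L^{-7}+K_2\,\beta L^{-6},$$
where $K_2$ is an absolute constant. Choose a rational $\beta\le\min\{1,\,1/(8K_2)\}$ and take $L$ large. ∎

*Proof of Lemma 9.* Put $c_0=\beta/6$, and suppose that (a) fails. Since $\Gamma$ is monotone, $\mathcal U=\{B:|\Gamma(B)|\ge1/\alpha\}$ is an up-set. It contains $\mathcal M$, because $\Gamma(B)=[t]$ for $B\in\mathcal M$. For each $B\in\mathcal U$, the set $A$ meets $\Gamma(B)$ with probability at least $1/2$. Hence $\mu_\kappa(\mathcal U)\le6\alpha=\beta L^{-2}$.

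By Lemma 15, with probability at least $\eta/2-\eta/4$, a set $I\sim\mu_\eta$ lies in $\mathcal M$ and has $I\setminus\{s\}\notin\mathcal U$ for some $s$. Such an $s$ belongs to $I$. Put
$$w_s=\Pr_{I\sim\mu_\eta}[s\in\Gamma(I),\ I\notin\mathcal U].$$
A union bound over $s$ gives $\eta/4\le\frac\eta{1-\eta}\sum_sw_s$, and so $\sum_sw_s\ge1/5$.

Assume that $w_s\le1/100$ for all $s$. Draw $I_1,\dots,I_{100}\sim\mu_\eta$ and $A\sim\mu_\alpha$ independently. Let $Y$ count the pairs $(i,s)$ with $I_i\notin\mathcal U$ and $s\in A\cap\Gamma(I_i)$. Then $\mathbb E[Y]=100\alpha\sum_sw_s\ge20\alpha$. The terms $(i,s),(i',s')$ of $\mathbb E[Y^2]$ contribute as follows.

- Those with $i\ne i'$ and $s\ne s'$ contribute at most $\mathbb E[Y]^2$, by independence.
- Those with $i=i'$ and $s=s'$ contribute $\mathbb E[Y]$.
- Those with $i=i'$ and $s\ne s'$ contribute at most $\mathbb E[Y]$, since $\alpha|\Gamma(I_i)|<1$ when $I_i\notin\mathcal U$.
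- Those with $i\ne i'$ and $s=s'$ contribute at most $100^2\alpha\sum_sw_s^2\le\mathbb E[Y]$.

For large $L$, it follows that
$$\Pr[Y>0]\ge\frac{\mathbb E[Y]^2}{\mathbb E[Y^2]}\ge\frac{\mathbb E[Y]}{\mathbb E[Y]+3}\ge\frac{20\alpha}{20\alpha+3}\ge3\alpha .$$
The union of the $I_i$ has rate at most $100\eta\le\kappa$. By monotonicity of $\Gamma$, statement (a) holds, contrary to our assumption.

Thus $w_s>1/100$ for some $s$. The union of $L$ independent samples from $\mu_\eta$ has rate at most $\kappa$, so $\Pr_{B\sim\mu_\kappa}[s\in\Gamma(B)]\ge1-0.99^L$. This is statement (b). ∎
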